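# The Critical Penalty for Robust Changepoint Detection under Heavy Tails, Dependence and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimising a penalised biweight loss is a popular way of finding changepoints in data that contain outliers. The existing guarantee for this method covers a fixed number of changes and independent noise. It locates each change to within $O(\log n)$, and needs a penalty of $C\log n$ for a constant $C$ that is not identified. We determine the critical constant exactly, as a large deviation exponent of the noise. Above it the number of changes is estimated consistently, and we find the exact exponent of the error probability. Below it the method fails with probability tending to one. Our main bound is non-asymptotic and needs no moments. It allows Markov dependence, adversarial outliers, shrinking jumps and up to order $n/\log n$ changes. Without adversarial outliers it gives localisation at the rate that is minimax for Gaussian noise, with no factor of $\log n$. For independent noise we also show that our one condition on the distribution is essentially necessary, and that the critical constant can be estimated from the data. For Gaussian noise the constant equals the variance, whatever the threshold in the loss.

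## 1 Introduction

Changepoint methods based on squared error tend to explain an outlier by placing changes on either side of it. Fearnhead and Rigaill (2019) avoid this by capping the loss of each observation. They minimise the resulting biweight loss plus a penalty for each change, and give an exact algorithm, R-FPOP, for doing so. The output depends strongly on the penalty: too small a value fits noise, and too large a value misses real changes.

Their main statistical theorem assumes a fixed number of changes, jumps of fixed size, segments of length proportional to $n$, and independent, identically distributed (IID) noise satisfying two conditions. It states that, for some constant $C_1$, any penalty that exceeds $C_1\log n$ and is $o(n)$ recovers the number of changes and locates each to within $O(\log n)$. They note that the theorem leaves the constant open, and that their recommended penalty is not guaranteed to be large enough. They also note that it is hard to know how far to inflate the penalty when the noise is dependent.

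More is known for squared error and light-tailed noise. Wang et al. (2020) allow many changes of vanishing size, and Verzelen et al. (2023) obtain minimax localisation rates using a multiscale penalty. For Gaussian noise, Zheng et al. (2022), building on Yao (1988), show that $(2+\epsilon)\sigma^2\log n$ is a sufficient penalty. We know of no corresponding results for the biweight loss.

We give such results here, for the original estimator. The central object is a constant $C^*$ determined by the noise and the loss. In the setting of Fearnhead and Rigaill, a penalty $b\log n$ is consistent when $b>C^*$ and inconsistent when $b<C^*$, and the location errors are $O_p(1)$. Their second condition on the noise turns out to be unnecessary, while the first cannot be weakened except for degenerate distributions. The formula for $C^*$ also covers a class of dependent noise that includes bursts of outliers.

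Several ingredients come from earlier work. For IID noise the inequality defining $C^*$ is the central condition of statistical learning theory, which for bounded losses is closely tied to Bernstein's condition (van Erven et al., 2015). Exponents of this type govern the largest segmental sum of a random walk (Karlin and Dembo, 1992) and multiscale scan statistics (Kabluchko and Wang, 2014). Rounding intervals to a grid matched to their length is standard in scanning problems (Walther and Perry, 2022). The main new step is to count all the ways in which false changes can be arranged among true ones, with no loss in the exponent.

All proofs are in the appendices.

## 2 Model Definition

Write $(s,t]$ for the integers $s+1,\ldots,t$, and $|I|$ for the size of an interval $I$. The changepoints are $0=\tau_0<\tau_1<\cdots<\tau_{k+1}=n$. The signal is $f^0_t=\mu_j$ on the segment $(\tau_j,\tau_{j+1}]$, which has length $\ell_j$, and $\mu_j\ne\mu_{j-1}$. We observe
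$$Y_t=f^0_t+Z_t,\qquad t\in(0,n]\setminus\mathcal O .$$
The set $\mathcal O$ and the observations on it are arbitrary, and may depend on the whole noise sequence. We require only that, for a given number $\omega\geq0$,
$$|\mathcal O\cap I|^2\le\omega|I|\quad\text{for every interval } I .$$
Thus $\omega=0$ means that no outliers are added to those already in the noise.

Fix $K>0$ and let $\gamma(z)=\min(z^2,K^2)$. The estimate $\hat f$ minimises
$$Q(f)=\sum_{t=1}^n\gamma(Y_t-f_t)+\beta\,k(f) \tag{1}$$
over $f\in\mathbb R^n$, where $k(f)$ is the number of jumps of $f$ and $\beta>0$. Its jumps are at $\hat\tau_1<\cdots<\hat\tau_{\hat k}$. Our results hold however ties are broken.

We summarise the signal by
$$d_j=\frac{\gamma(\mu_j-\mu_{j-1})}{K^2},\qquad \mathcal E=\min_{1\le j\le k}d_j\min(\ell_{j-1},\ell_j),\qquad V=1+\sum_{j=1}^k\frac1{d_j},$$
with $\mathcal E=n$ if $k=0$. Here $\mathcal E$ is the strength of the weakest change, and $V$ measures the total length of the regions in which the position of a change is uncertain. If $\mathcal E\ge1$ then $k+1\le V\le n$.

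### 2.1 Conditions on the Noise

Let $M(\theta)=\mathrm E\{\gamma(Z_t-\theta)\}$, and centre the noise so that $M$ is minimised at $0$. We assume that, for some $c>0$,
$$M(\theta)\ge M(0)+c\,\gamma(\theta)\quad\text{for all }\theta. \tag{2}$$
This is equivalent to the first condition of Fearnhead and Rigaill. Their second condition, which forces $\Pr(|Z_t|>K)<1/2$, is not used.

For the dependence, we assume that $Z_t$ is a fixed function of $\xi_t$, where $(\xi_t)_{t\in\mathbb Z}$ is a stationary Markov chain on a Polish space. Its kernel $P$ and invariant law $\pi$ must satisfy, for some integer $g\ge1$ and some $\Gamma\ge1$,
$$\Gamma^{-1}\pi(\cdot)\le P^g(x,\cdot)\le\Gamma\pi(\cdot)\quad\text{for all }x. \tag{3}$$
This includes IID noise and moving averages of finite order. It also includes hidden Markov models with a finite, irreducible, aperiodic hidden chain and arbitrary emission distributions.

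Let $X_t(\theta)=\gamma(Z_t-\theta)-\gamma(Z_t)$ be the extra loss from using a level that is wrong by $\theta$. Define
$$\Lambda(\lambda,\theta)=\lim_{\ell\to\infty}\frac1\ell\log\mathrm E\exp\Big\{-\lambda\sum_{t=1}^\ell X_t(\theta)\Big\},$$
which exists under (3), and put
$$\lambda^*=\sup\{\lambda\ge0:\Lambda(\lambda,\theta)\le0\text{ for all }\theta\},\qquad C^*=\frac1{2\lambda^*}. \tag{4}$$
For IID noise the constraint is simply $\sup_\theta\mathrm E\,e^{-\lambda X_1(\theta)}\le1$. In that case $\lambda^*<\infty$ unless $Z_1=0$ almost surely, because $X_1(z)$ is negative with positive probability for any non-zero $z$ in the support.

### 2.2 Consistency and the Critical Penalty

Our main result holds for every sample size.

**Theorem 2.1.** *Assume (2) and (3). Then $\lambda^*>0$. For each $0<\lambda<\lambda^*$ there is a constant $C$, depending only on $\lambda$, $K$ and the law of the noise, with the following property. Whenever $\mathcal E\ge C\beta$ and $\omega\le\beta/C$,*
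$$\Pr\Big(\hat k=k\ \text{ and }\ d_j|\hat\tau_j-\tau_j|\le T_j+C\omega\ \text{ for all }j\Big)\ \ge\ 1-C\big(ne^{-2\lambda\beta}+Ve^{-\lambda\beta}\big),$$
*where $T_1,\ldots,T_k$ are random variables satisfying $\Pr(T_j\ge x)\le Ce^{-x/C}$ for all $x>0$.*

The two terms describe two ways of failing. A stretch of noise can be fitted as a segment of its own anywhere in the data, at a price of $2\beta$. Near a true change, or at an end of the data, the price is only $\beta$. The bound tends to zero once $\beta$ exceeds, by any fixed factor,
$$\beta^*_n=C^*\log\max(n,V^2).$$
In particular $b\log n$ with $b>2C^*$ works for all signals with $\mathcal E$ at least a constant multiple of $\log n$. Such signals can have of order $n/\log n$ changes. The condition on $\omega$ then allows of order $\sqrt{n\log n}$ evenly spread adversarial outliers, or a burst of order $\log n$.

When $\omega=0$, each location error is $O_p(1/d_j)$. The errors sum to $O_p(V)$, and $\max_jd_j|\hat\tau_j-\tau_j|=O_p\{\log(k+1)\}$. For jumps no larger than the noise level, these are the minimax rates for Gaussian noise (Verzelen et al., 2023).

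The next result shows that $\lambda^*$ cannot be improved. Both the signal and the penalty $\beta_n$ may vary with $n$.

**Theorem 2.2.** *Assume (2), (3), $\lambda^*<\infty$ and $\omega=0$.*

*(i) Suppose $\mathcal E/\log n\to\infty$, and either $k\le\sqrt n$ or $\max_jd_j\to0$. If $\limsup\beta_n/\beta_n^*<1$ then $\Pr(\hat k>k)\to1$.*

*(ii) Suppose $\liminf\beta_n/\log n>0$ and $\mathcal E/\beta_n\to\infty$, and either $\log(k+1)=o(\beta_n)$ or $\max_jd_j\to0$. Then*
$$\Pr(\hat k\ne k)=\min\big\{1,\ ne^{-2\lambda^*\beta_n}+Ve^{-\lambda^*\beta_n}\big\}\,e^{o(\beta_n)}.$$

In the in-fill model of Fearnhead and Rigaill, $k$ and the $\mu_j$ are fixed and $\tau_j=\lfloor nu_j\rfloor$ for fixed $0<u_1<\cdots<u_k<1$. Then $V$ is constant and $\mathcal E$ is of order $n$, so the two theorems give the following.

**Corollary 2.3.** *In the in-fill model, assume (2), (3), $\lambda^*<\infty$, $\omega=0$ and $\beta_n=o(n)$.*

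*(i) If $\liminf\beta_n/\log n>C^*$, then $\Pr(\hat k=k)\to1$ and $\max_j|\hat\tau_j-\tau_j|=O_p(1)$.*

*(ii) If $\limsup\beta_n/\log n<C^*$, then $\Pr(\hat k>k)\to1$.*

*(iii) If $\beta_n=b\log n$ with $b>C^*$, then $\Pr(\hat k\ne k)=n^{-\min\{b/C^*-1,\ b/(2C^*)\}+o(1)}$.*

Finally, without condition (2) no logarithmic penalty works.

**Theorem 2.4.** *Let the noise be IID with $\Pr(0<|Z_1|<K)>0$, let $\omega=0$, and suppose that (2) fails. If $\beta_n=O(\log n)$, $0<\alpha<1$ and $k\le n^{1-\alpha}$, then $\Pr(\hat k>n^{1-\alpha})\to1$.*

### 2.3 Other Methods for Heavy-Tailed Data

Location errors that are $O_p(1)$ are classical for least squares (Yao and Au, 1989), and are known for M-estimators when the number of changes is given (Ciuperca, 2009). Cho and Kirch (2022) and Cai and Zhou (2026) allow an unknown number of changes and dependent noise, but assume moments.

Quantile and sign methods (Jula Vanegas et al., 2022; Fryzlewicz, 2024; Liu and Li, 2024) need no moments. For independent data, Liu and Li obtain the Gaussian localisation rate up to a factor $\log n$. Li and Yu (2021) treat Huber contamination, with errors bounded by twice a window width that is at least of order $\log n$. These methods allow forms of heterogeneity that our stationary model does not. Within our model, Theorem 2.1 removes both the moment assumptions and the logarithmic factor.

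## 3 Choosing the Penalty

### 3.1 Evaluating the Critical Constant

**Proposition 3.1.** *Let the noise be IID with a continuous symmetric density $f_Z$ that is non-increasing on $[0,\infty)$. Suppose $f_Z(z)\exp\{z^2/(2s^2)\}$ is non-increasing on $[0,K]$. Then (2) holds and*
$$\frac{\mathrm E(Z_1^2;\,|Z_1|<K)}{\Pr(|Z_1|<K)-2Kf_Z(K)}\ \le\ C^*\ \le\ s^2 .$$
*For $N(0,\sigma^2)$ noise, $C^*=\sigma^2$ for every $K>0$.*

For Student noise with $\nu$ degrees of freedom, including Cauchy noise, this gives $C^*\le(\nu+K^2)/(\nu+1)$.

The proposition also settles the status of the penalty used in the simulations of Fearnhead and Rigaill, for Gaussian noise with known $\sigma$. That penalty is $2\sigma^2\,\mathrm E(N^2;|N|<K/\sigma)\log n$, where $N$ is standard Gaussian. The expectation equals $\Pr(\chi^2_3<K^2/\sigma^2)$, and the median of $\chi_3$ is about $1.538$. So in the in-fill model the penalty is consistent for $K\ge1.54\sigma$ and inconsistent for $K\le1.53\sigma$.

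Dependence can change the constant greatly. Suppose a hidden chain has a fault state that persists from one time to the next with probability $q$, and in which $Z_t$ equals a fixed value $w$ with $|w|\ge K$. During a fault $X_t(w)=-K^2$, so $\Lambda(\lambda,w)\ge\lambda K^2+\log q$. Hence
$$C^*\ge\frac{K^2}{2\log(1/q)},$$
however rarely faults begin. With $K=3\sigma$ and $q=0.9$ this exceeds $42\sigma^2$.

### 3.2 Estimating the Critical Constant

For IID noise the critical penalty can be approached without knowing the distribution. First minimise (1) with penalty $K^2\log^2n$, and let $R_1,\ldots,R_n$ be the residuals. Then set
$$\hat\varphi(\lambda)=\sup_\theta\frac1n\sum_{t=1}^ne^{-\lambda\{\gamma(R_t-\theta)-\gamma(R_t)\}},\qquad \hat\lambda=\sup\Big\{\lambda\ge0:\hat\varphi(\lambda)\le1+\frac1{\log n}\Big\}.$$

**Theorem 3.2.** *Let the noise be IID, not identically zero, and satisfy (2). Let $\omega=0$ and $k=o(n/\log^4n)$. Then $\hat\lambda\to\lambda^*$ in probability. Suppose also that $V\le\sqrt n$ and $\mathcal E/\log n\to\infty$. Then, for any fixed $\eta>0$, the penalty $(1+\eta)\log n/(2\hat\lambda)$ gives $\hat k=k$ and $d_j|\hat\tau_j-\tau_j|\le T_j$ for all $j$, with probability tending to one. The $T_j$ are as in Theorem 2.1.*

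## 4 Discussion

The smallest consistent penalty for the biweight loss is set by the large deviations of the noise. The same exponent governs the probability of error for larger penalties. The factor $e^{o(\beta)}$ in that probability may matter at moderate sample sizes, so $\beta^*_n$ is best read as a floor for the penalty.

Some cases remain open. We do not treat $\beta_n=\{1+o(1)\}\beta_n^*$. With more than $\sqrt n$ jumps that do not shrink, our proofs only place the threshold between $C^*\log n$ and $\beta_n^*$. Condition (3) excludes Gaussian autoregressions. Finally, multiscale penalties can detect weaker changes between long segments than a constant penalty can (Verzelen et al., 2023), and it would be useful to combine them with a bounded loss.

## Appendix A: Proof of Theorem 2.1

Throughout the appendices we rescale so that $K=1$, and we take $c\le1$. Put $m=M-M(0)$ and $\rho(\theta)=\min(|\theta|,1)$, so that $\rho$ is subadditive and $\rho^2=\gamma$. Let $F$ be the distribution function of $Z_t$. For an interval $I$ define
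$$S_I(\theta)=\sum_{t\in I}X_t(\theta),\qquad e_I(\theta)=|I|\gamma(\theta),\qquad D_I=\sup_z\Big|\sum_{t\in I}\{1(Z_t\le z)-F(z)\}\Big|.$$
Let $D^*_I$ be the maximum of $D_J$ over intervals $J\subset I$. Let $\tilde S_I$ denote $S_I$ with $Z_t$ replaced by $Y_t-f^0_t$.

We have $|X_t(\theta)|\le\min(2|\theta|,1)$ and
$$\gamma(z+u)+\gamma(z-u)\le2\gamma(z)+2u^2. \tag{A.1}$$
Since $0\le m\le1$, (A.1) gives $m\le2\gamma$.

The derivative $\gamma'$ has total variation $8$, and $\int|\gamma'|=2$. Hence $z\mapsto\gamma(z-\theta)-\gamma(z)$ has total variation at most $8\rho(\theta)$. Integrating by parts, and using the bound on $|X_t|$, we get for all $\theta$
$$\big|S_I(\theta)-|I|m(\theta)\big|\le8\rho(\theta)D_I,\qquad|\tilde S_I(\theta)-S_I(\theta)|\le4\rho(\theta)|\mathcal O\cap I|. \tag{A.2}$$

Let $\mathcal F_s=\sigma(\xi_t:t\le s)$. By (3), any non-negative function $\Phi$ of $(\xi_t)_{t\ge s+g}$ satisfies
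$$\Gamma^{-1}\mathrm E\Phi\le\mathrm E(\Phi\mid\mathcal F_s)\le\Gamma\,\mathrm E\Phi. \tag{A.3}$$
Write $\varphi_\ell=\mathrm E\exp\{-\lambda S_{(0,\ell]}(\theta)\}$ and $\kappa=\Gamma e^{2\lambda g}$. Removing the first $g$ terms of a sum, applying (A.3) and restoring those terms gives
$$\kappa^{-1}\varphi_\ell\le\mathrm E\big[\exp\{-\lambda S_{(s,s+\ell]}(\theta)\}\mid\mathcal F_s\big]\le\kappa\varphi_\ell .$$
Thus $\log(\kappa\varphi_\ell)$ is subadditive and $\log(\varphi_\ell/\kappa)$ is superadditive. By Fekete's lemma $\Lambda$ exists and $|\log\varphi_\ell-\ell\Lambda|\le\log\kappa$. As $\Lambda$ is convex in $\lambda$ and vanishes at $\lambda=0$, we obtain
$$\mathrm E\big[\exp\{-\lambda S_{(s,s+\ell]}(\theta)\}\mid\mathcal F_s\big]\le\kappa^2\quad\text{for }0<\lambda<\lambda^*\text{ and all }s,\ell,\theta. \tag{A.4}$$

We need two lemmas, which are proved at the end of this appendix. The first gives rough control of all intervals.

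**Lemma A.1.** *Under (3) there is $C_0\geq 1$ such that $\Pr(D_I^*\ge y)\le C_0\exp\{-y^2/(C_0|I|)\}$ for all $I$ and $y>0$. If (2) also holds then $\lambda^*>0$.*

The second gives sharp control of the gain from fitting one interval.

**Lemma A.2.** *Let $0<\lambda<\lambda^*$. There is $C_1\ge1$ such that, for all $x\ge1$ and $J=(s,s+\ell]$,*
$$\mathrm E\Big[\sup_{\theta:\,e_J(\theta)\le x}e^{-\lambda S_J(\theta)}\,\Big|\,\mathcal F_s\Big]\le C_1x^{3/2}.$$

**Proof of Theorem 2.1.** Part 1 shows that no change is missed, Part 2 that no false change is added, and Part 3 bounds the location errors. The events we use depend only on the noise, and the conclusions hold on them for every minimiser of $Q$.

### Part 1

Let $B=196/c^2$, and let $L$ and $\epsilon$ be any numbers with
$$L\ge\max(\beta,1),\qquad0<\epsilon\le\frac1{2B},\qquad\omega\le\epsilon L,\qquad\mathcal E\ge\frac{4BL}\epsilon. \tag{A.5}$$
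Let $\Omega$ be the event that $D_I^2\le L|I|$ for all intervals $I\subset(0,n]$. By Lemma A.1, $\Pr(\Omega^c)\le C_0n^2e^{-L/C_0}$. From now on we work on $\Omega$.

By (A.2), both $S_I(\theta)$ and $\tilde S_I(\theta)$ lie within $12\sqrt{Le_I(\theta)}$ of $|I|m(\theta)$. In particular,
$$|S_I(\theta)|,\ |\tilde S_I(\theta)|\le14\sqrt{Le_I(\theta)}\quad\text{if }e_I(\theta)\le L. \tag{A.6}$$

The true and estimated changepoints together cut $(0,n]$ into intervals, which we call *pieces*. On a piece $I$, the error $\hat f-f^0$ takes a constant value $h_I$. Replacing $\hat f$ by $f^0$ on $I$ adds at most two jumps, so
$$\tilde S_I(h_I)\le2\beta. \tag{A.7}$$
With $e=e_I(h_I)$, condition (2) gives $ce-12\sqrt{Le}\le2L$. Therefore
$$e_I(h_I)\le BL\quad\text{for every piece }I. \tag{A.8}$$

Put $r_j=4BL/d_j$, so that $r_j\le\epsilon\min(\ell_{j-1},\ell_j)$. Suppose $\tau_j$ is not an estimated changepoint. The errors on the two pieces meeting at $\tau_j$ then differ by $\mu_j-\mu_{j-1}$, so one of these pieces has $\gamma(h_I)\ge d_j/4$. By (A.8) it has length at most $r_j$, and so its other endpoint is an estimated changepoint.

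Hence the estimated changepoint $\sigma_j$ nearest to $\tau_j$, taking the left one in a tie, satisfies $|\sigma_j-\tau_j|\le r_j$. The $\sigma_j$ are strictly increasing, so $\hat k\ge k$. Set $\sigma_0=0$ and $\sigma_{k+1}=n$.

Call $\sigma_1,\ldots,\sigma_k$ *matched*, and all other estimated changepoints *false*. Each false changepoint lies strictly inside a true segment. Call a true segment *clean* if it contains none. If $(\tau_j,\tau_{j+1}]$ is clean, then $\hat f$ takes a constant value $\hat\theta_j$ on $(\sigma_j,\sigma_{j+1}]$. At least half of the segment is then a single piece, so by (A.8)
$$\ell_j\,\gamma(\hat\theta_j-\mu_j)\le2BL. \tag{A.9}$$

### Part 2

Suppose $\hat k>k$. We first show that a few intervals must yield a large total gain. We then count the possible choices of these intervals.

*A local comparison.* Choose a maximal sequence of consecutive true segments that are not clean. Let it cover $(\tau_a,\tau_b]$ and contain $\nu$ false changepoints, so that $1\le b-a\le\nu$. The interval
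$$\mathcal B=\big(\min(\sigma_a,\tau_a),\ \max(\sigma_b,\tau_b)\big]$$
is a union of consecutive pieces $I_1,\ldots,I_p$. Counting their endpoints gives $p\le2(b-a+1)+\nu-1\le4\nu$.

Define $f'$ to equal $f^0$ on $(\tau_a,\tau_b]$ and $\hat f$ outside $\mathcal B$. If $\sigma_a<\tau_a$, put $f'=\hat\theta_{a-1}$ on $(\sigma_a,\tau_a]$. If $\sigma_b>\tau_b$, put $f'=\hat\theta_b$ on $(\tau_b,\sigma_b]$. These levels are defined because the neighbouring segments are clean.

Then $k(f')\le\hat k-\nu$. By (A.9) and (A.6), each of the two end intervals contributes at most $14\sqrt{2B\epsilon}\,L$ to the loss of $f'$ relative to $f^0$. Thus $Q(\hat f)\le Q(f')$ implies
$$-\sum_{i=1}^p\tilde S_{I_i}(h_{I_i})\ge\nu\beta-40\sqrt{B\epsilon}\,L .$$

*Rounding.* For an interval $I$, let $q(I)\in\{1,2,4,\ldots\}$ be the largest power of two not exceeding $\max(1,\epsilon|I|)$. Let $I^\circ$ be the largest subinterval $(s,t]$ of $I$ with $s$ and $t$ multiples of $q(I)$. At most $\epsilon|I|$ points are removed from each end.

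By (A.8) and (A.6), each removed end changes $S_{I_i}(h_{I_i})$ by at most $14\sqrt{B\epsilon}\,L$. By (A.2), passing from $\tilde S$ to $S$ changes it by at most $4\sqrt{B\epsilon}\,L$. Write $G(J)=\sup\{-S_J(\theta):e_J(\theta)\le BL\}$. Since $p\le4\nu$, we obtain
$$\sum_{i=1}^pG(I_i^\circ)\ge\nu\big(\beta-170\sqrt{B\epsilon}\,L\big). \tag{A.10}$$

*Counting.* Let $N_\nu$ be the number of sequences $(I_1^\circ,\ldots,I_p^\circ)$ that can arise in this way, for the given signal and the given $\nu$. Put $H=81\epsilon^{-2}\log_2(2n)$. We claim that
$$N_\nu\le(6H)^{4\nu}(48BL)^\nu\,\bar V_\nu,\qquad\bar V_1=V,\quad\bar V_\nu=\max(V,\sqrt n)^\nu\ \ (\nu\ge2). \tag{A.11}$$

Call $x$ an *anchor* for $I$ if it is within $|I|$ of an endpoint of $I$. Given an anchor, there are at most $H$ possibilities for $I^\circ$. Indeed, $q=q(I)$ has at most $\log_2(2n)$ values, and $|I|<2q/\epsilon$. So each endpoint of $I^\circ$ is one of at most $9/\epsilon$ multiples of $q$ within $4q/\epsilon$ of $x$.

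Order $I_1,\ldots,I_p$ by length, breaking ties by index. Call a piece *minimal* if it precedes its neighbours among $I_1,\ldots,I_p$. No two minimal pieces share an endpoint.

A piece that is not minimal has a neighbour $I'$ that precedes it. The left endpoint of $(I')^\circ$ is then an anchor for it. We give such a piece one of two types, recording on which side $I'$ lies. A minimal piece has one of three further types.

1. It has an endpoint in $\{\tau_a,\ldots,\tau_b\}$. We use that endpoint as its anchor, taking the left one if both qualify.
2. It has no such endpoint, but has a matched endpoint, which we use as its anchor. There are at most $\sum_j(2r_j+1)\le12BLV$ choices for this point. The other endpoint must be false. Otherwise the piece would be $(\sigma_j,\sigma_{j+1}]$ with $\tau_j<\sigma_j<\sigma_{j+1}<\tau_{j+1}$, and its neighbour $(\tau_j,\sigma_j]$ would be shorter.
3. Both its endpoints are false. We use the left one as its anchor, and there are at most $n$ choices.

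If there are $u$ pieces of type 2 and $v$ of type 3, then $u+2v\le\nu$.

The anchors of type 1 are determined by $a$ and a subset of $\{0,\ldots,\nu\}$. If $u+v\ge1$, some anchor of type 2 or 3 lies in $(\tau_a,\tau_b]$, which leaves at most $\nu$ choices for $a$. If $u=v=0$, there are at most $k+1\le V$ choices for $a$. As $\nu2^{\nu+1}\le4^\nu$, in both cases the anchors of all the minimal pieces can be chosen in at most $(48BL)^\nu\bar V_\nu$ ways.

There are at most $6^{4\nu}$ choices for $p$ and the sequence of types. Given these and the anchors of the minimal pieces, the rounded intervals can be specified one at a time, each after the neighbour it refers to. Each step has at most $H$ choices. This proves (A.11).

*The probability bound.* Fix a finite $\lambda_1\in(\lambda,\lambda^*)$. Put $A=1+4C_0\lambda$ and $L=A\beta$. Fix $\epsilon\le1/(2B)$ so small that $170\lambda_1A\sqrt{B\epsilon}\le(\lambda_1-\lambda)/2$.

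The theorem is trivial unless $Cne^{-2\lambda\beta}<1$ and $CVe^{-\lambda\beta}<1$, so assume both. Then $\log n\le2\lambda\beta$, and $\beta\geq(\log C)/(2\lambda)$ is large when $C$ is large. For large $C$, (A.5) holds, and
$$\Pr(\Omega^c)\le C_0n^2e^{-4\lambda\beta}\le C_0ne^{-2\lambda\beta}.$$

The intervals $I_i^\circ$ are disjoint. For a fixed sequence of them, apply Markov's inequality and then Lemma A.2 at $\lambda_1$, conditioning successively. This bounds the probability of (A.10) by
$$\{C_1(BL)^{3/2}\}^{4\nu}\exp\{-\nu\beta(\lambda+\lambda_1)/2\}.$$
Both $H$ and $L$ are $O(\beta)$. So, by (A.11), for a constant $C'$ and all large $\beta$,
$$\Pr(\Omega,\ \hat k>k)\le\sum_{\nu\ge1}\bar V_\nu\big\{C'\beta^{11}e^{-\beta(\lambda+\lambda_1)/2}\big\}^\nu\le\sum_{\nu\ge1}\bar V_\nu e^{-\nu\lambda\beta}.$$
For $C\ge4$ we have $\max(V,\sqrt n)e^{-\lambda\beta}\le1/2$. The last sum is then at most $2Ve^{-\lambda\beta}+2ne^{-2\lambda\beta}$.

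### Part 3

Suppose that (A.5) and $\Omega$ hold and that $\hat k=k$. Then every segment is clean and $\hat\tau_j=\sigma_j$. By (A.9), $\gamma(\hat\theta_i-\mu_i)\le\epsilon d_j/2$ for $i=j-1,j$.

Suppose $\sigma_j>\tau_j$; the other case is symmetric. Put $U=(\tau_j,\sigma_j]$, $x=\hat\theta_{j-1}-\mu_j$ and $y=\hat\theta_j-\mu_j$. Then $\rho(y)\le\frac14\sqrt{d_j}$ and $\frac34\sqrt{d_j}\le\rho(x)\le\frac54\sqrt{d_j}$. Consequently
$$m(x)-m(y)\ge\tfrac9{16}cd_j-\epsilon d_j\ge cd_j/4.$$
By (A.2), moving the changepoint from $\sigma_j$ to $\tau_j$, with the levels held fixed, changes $Q$ by
$$\tilde S_U(y)-\tilde S_U(x)\le-\tfrac14cd_j|U|+12\sqrt{d_j}\,\big(D_U+|\mathcal O\cap U|\big). \tag{A.12}$$
This change cannot be negative. So one of $D_U$ and $|\mathcal O\cap U|$ is at least $c'\sqrt{d_j}\,|U|$, where $c'=c/96$.

In the second case, $d_j|U|\le\omega/c'^2$. In the first case, $d_j|U|\le T_j$, where
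$$T_j=d_j\sup\big\{u\ge1:\ \max(D_{(\tau_j-u,\tau_j]},D_{(\tau_j,\tau_j+u]})\ge c'\sqrt{d_j}\,u\big\}$$
and $\sup\emptyset=0$. For $z>0$, split the range $u\ge z/d_j$ according to $2^iz\le d_ju<2^{i+1}z$. Applying Lemma A.1 to the interval of radius $\lfloor 2^{i+1}z/d_j\rfloor$ about $\tau_j$ gives
$$\Pr(T_j\ge z)\le\sum_{i\ge0}C_0\exp(-c'^22^{i-2}z/C_0).$$
Hence $\Pr(T_j\ge z)\le Ce^{-z/C}$ for large $C$, which completes the proof. $\square$

It remains to prove the two lemmas.

**Proof of Lemma A.1.** We use standard splitting and coupling arguments (Nummelin, 1978; Paulin, 2015). By (3), $P^g=\Gamma^{-1}\pi+(1-\Gamma^{-1})R$ for a Markov kernel $R$ that preserves $\pi$. So two copies of the chain, started anywhere, can be coupled to agree from time $gN$ onwards, where $N$ is geometric with mean $\Gamma$.

Let $\Phi$ be a function of $(Z_t)_{t\in I}$ that changes by at most $\delta$ when one coordinate changes. The coupling bounds the increments of its Doob martingale by $g\Gamma\delta$. The Azuma–Hoeffding inequality gives
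$$\log\mathrm E\,e^{\Phi-\mathrm E\Phi}\le(g\Gamma\delta)^2|I|/2. \tag{A.13}$$
Take $\Phi=-\lambda S_I(\theta)$ and $\delta=4\lambda\rho(\theta)$. Under (2) this gives $\Lambda(\lambda,\theta)\le(8g^2\Gamma^2\lambda^2-c\lambda)\gamma(\theta)$, and so $\lambda^*>0$.

We next bound $\mathrm ED_I^*$. For $N$ IID observations, Massart (1990) gives $\Pr(D_{(0,N]}>y)\le2e^{-2y^2/N}$, so $\mathrm ED_{(0,N]}^2\le N$. The process $D_{(0,v]}$ is a submartingale in $v$, and $D_{(s,t]}\le D_{(0,s]}+D_{(0,t]}$. Doob's inequality therefore gives $\mathrm ED^*_{(0,N]}\le4\sqrt N$.

In general, split $I$ into its $g$ residue classes modulo $g$. Generate the chain along one class by tossing independent coins: restart from $\pi$ with probability $1/\Gamma$, and otherwise move by $R$. The first time in the class counts as a restart. Given the coins, the observations made exactly $i$ steps after the latest restart are IID with distribution $F$. Their expected number is at most $|I|(1-1/\Gamma)^i$. Summing over $i$ and over the classes,
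$$\mathrm ED_I^*\le4g\sqrt{|I|}\sum_{i\ge0}(1-1/\Gamma)^{i/2}\le8g\Gamma\sqrt{|I|}.$$
Changing one observation changes $D_I^*$ by at most $1$. So (A.13), applied to multiples of $D^*_I$, gives the stated tail bound with $C_0=256g^2\Gamma^2$. $\square$

**Proof of Lemma A.2.** By (A.1), $S_J(\theta+u)+S_J(\theta-u)\le2S_J(\theta)+2$ for $|u|\le\ell^{-1/2}$. Convexity of the exponential and integration over $u$ give
$$e^{-\lambda S_J(\theta)}\le\tfrac12e^\lambda\sqrt\ell\int_{|v-\theta|\le\ell^{-1/2}}e^{-\lambda S_J(v)}\,dv. \tag{A.14}$$
If $\ell>x$, the constraint on $\theta$ is $|\theta|\le\sqrt{x/\ell}$. Then (A.14) and (A.4) give the bound $e^\lambda\kappa^2(\sqrt x+1)$.

Now let $\ell\le x$. If $S_J(\theta)<0$, then $|\theta-Z_t|<1$ for some $t\in J$. So by (A.14) the supremum is at most
$$1+\tfrac12e^\lambda\sqrt\ell\sum_{t\in J}\int1(|v-Z_t|\le2)\,e^{-\lambda S_J(v)}\,dv .$$
Fix $t$ and $v$, and take the conditional expectation of the integrand. The terms of $S_J(v)$ after time $t$ contribute a factor of at most $\kappa^2$, by (A.4). Those in $(t-g,t]$ contribute at most $e^{\lambda g}$.

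If $t-g\le s$, what remains is $\Pr(|v-Z_t|\le2\mid\mathcal F_s)$. Otherwise (A.3) and (A.4) bound what remains by $\Gamma\kappa^2\Pr(|v-Z_t|\le2)$. Each of these probabilities integrates over $v$ to $4$. The resulting bound is $1+2\Gamma\kappa^4e^{\lambda(g+1)}x^{3/2}$. $\square$

## Appendix B: Remaining Proofs from Section 2

We use the following monotonicity. If $\beta<\beta'$, every minimiser of (1) at $\beta$ has at least as many jumps as every minimiser at $\beta'$. This follows by adding the two optimality inequalities.

We also need a lower bound on the chance that noise imitates a segment.

**Lemma B.1.** *Assume (3), $\lambda>0$ and $\Lambda(\lambda,\theta)>0$. There is $C_2$ such that, for every large $x$, some integer $1\le w\le C_2x$ satisfies $\Pr\{S_{(s,s+w]}(\theta)\le-x\mid\mathcal F_s\}\ge e^{-\lambda x}$ for all $s$.*

**Proof.** The quantity $\varphi_\ell$ grows exponentially, and
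$$\varphi_\ell\le\sum_{y=-\ell}^\ell e^{\lambda(y+1)}\Pr\{S_{(0,\ell]}(\theta)\le-y\}.$$
So we can fix $\ell$ and $y$ with $\Pr\{S_{(0,\ell]}(\theta)\le-y-2g\}\ge2\Gamma e^{-\lambda y}$. Necessarily $y>0$. Removing the first $g$ terms and using (A.3) gives $\Pr\{S_{(s,s+\ell]}(\theta)\le-y\mid\mathcal F_s\}\ge2e^{-\lambda y}$.

Join $N=\lceil x/y\rceil$ such intervals. Their total is at most $-x$ with conditional probability at least $2^Ne^{-\lambda(x+y)}$. This exceeds $e^{-\lambda x}$ for large $x$. $\square$

**Proof of Theorem 2.2.** Suppose $\liminf\beta/\log n>0$ and $\mathcal E/\beta\to\infty$. Let $\delta_n\to0$, and put $V'=1+\sum_{j:d_j\le\delta_n}1/d_j$. We first show that, for every $\lambda>\lambda^*$,
$$\Pr(\hat k>k)\ge\{1-o(1)\}\Big[1-\exp\big\{-\max(ne^{-2\lambda\beta},V'e^{-\lambda\beta})\big\}\Big]. \tag{B.1}$$

Choose $\lambda_1>\lambda^*$ and $\eta>0$ with $(1+\eta)\lambda_1<\lambda$, and then $\theta_0$ with $\Lambda(\lambda_1,\theta_0)>0$. For $i=1,2$, let $w_i=O(\beta)$ be the length given by Lemma B.1 at $\lambda_1$ for $x=i(1+\eta)\beta$. Call an interval $I$ of length $w_i$ an *$i$-run* if $S_I(\theta_0)\le-i(1+\eta)\beta$. For large $n$, an interval of length $w_i$ is an $i$-run with probability at least $4w_ie^{-i\lambda\beta}$, given the past.

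Take $L$ to be a constant multiple of $\beta$, large enough that $\Pr(\Omega^c)=o(e^{-2\lambda\beta})$. Take $\epsilon=4BL/\mathcal E\to0$, so that (A.5) holds. On $\Omega$ we have $\hat k\ge k$. We describe two events, each of which is incompatible with $\Omega\cap\{\hat k=k\}$ for large $n$. On that intersection, (A.9) gives $\gamma(\hat\theta_j-\mu_j)\le\epsilon/2$. So by (A.6), $S_I(\hat\theta_j-\mu_j)=o(\beta)$ uniformly over intervals of length $O(\beta)$.

*A run inside a segment.* Suppose a 2-run lies in the middle half of $(\tau_j,\tau_{j+1}]$. Setting $\hat f$ to $\mu_j+\theta_0$ on it adds at most two jumps. This changes $Q$ by at most $-2\eta\beta+o(\beta)<0$, which is impossible. The middle halves contain at least $n/(4w_2)$ disjoint intervals of length $w_2$. So the event has probability at least $1-\exp(-ne^{-2\lambda\beta})$.

*A run near a change.* Let $U_0=(0,w_1]$. For each $j$ with $d_j\le\delta_n$, let $U_j$ be the union of the $\lceil1/(w_1d_j)\rceil$ consecutive blocks of length $w_1$ that follow $\tau_j$. Then
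$$d_j|U_j|\le1+w_1\delta_n=o(\beta),$$
and in particular $|U_j|\le r_j$. There are at least $V'/w_1$ blocks in all. So one of them is a 1-run with probability at least $1-\exp(-V'e^{-\lambda\beta})$. Let $E_j$ be the event that the first such block is in $U_j$.

For $j\ge1$, let $J_j^-$ and $J_j^+$ be the intervals of length $\lfloor r_j\rfloor$ on either side of $U_j$, each separated from it by $g$ points. Say that $j$ is *quiet* if $D^*_{J_j^-}$ and $D^*_{J_j^+}$ are both at most $\beta^{1/4}\sqrt{r_j}$.

The event $E_j$ is the intersection of an event determined by $U_j$ and an event determined by the earlier $U_i$. For large $n$, the earlier $U_i$ end at least $g$ steps before $J_j^-$. So (A.3), used three times, and Lemma A.1 give
$$\Pr(j\text{ is not quiet}\mid E_j)\le2\Gamma^3C_0e^{-\sqrt\beta/C_0}\to0 .$$
Our second event is that $E_0$ occurs, or that $E_j$ occurs for a quiet $j$. Its probability is at least $\{1-o(1)\}\{1-\exp(-V'e^{-\lambda\beta})\}$.

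On $E_0$, setting $\hat f$ to $\mu_0+\theta_0$ on $U_0$ adds at most one jump and lowers $Q$. On $E_j$ with $j$ quiet, let $(s,s+w_1]$ be the run. We modify $\hat f$ in three steps.

1. Move $\sigma_j$ to $\tau_j$. The interval $U$ between them has $D_U\le\sqrt{L|U_j|}+g+\beta^{1/4}\sqrt{r_j}$. Hence $\sqrt{d_j}D_U=o(\beta)$, and by (A.12) this step costs at most $o(\beta)$.
2. Move the changepoint from $\tau_j$ to $s$. Both fitted levels $\hat\theta$ satisfy $\gamma(\hat\theta-\mu_j)\le2d_j$, and $d_j|U_j|=o(\beta)$. By (A.6) this step costs at most $o(\beta)$.
3. Use the level $\mu_j+\theta_0$ on the run. This adds at most one jump, and changes $Q$ by at most $-\eta\beta+o(\beta)$.

The total change is negative, which is again impossible. As $\Pr(\Omega^c)$ is negligible compared with the right side of (B.1), that bound follows.

If $\max_jd_j\to0$, take $\delta_n=\max_jd_j$, so that $V'=V$. Otherwise we use $V\le V'+k/\delta_n$, as follows.

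For (i), monotonicity lets us take $\beta=(1-\eta')\beta_n^*$ with $0<\eta'<1$ fixed. This is of order $\log n$. When $k\le\sqrt n$, the choice $\delta_n=1/\log n$ gives $\max(\sqrt n,V)\le(1+\log n)\max(\sqrt n,V')$. In either case, taking $\lambda^*<\lambda<\lambda^*/(1-\eta')$ makes the maximum in (B.1) diverge.

For (ii), when $\log(k+1)=o(\beta)$ the choice $\delta_n=1/\beta$ gives $V\le V'e^{o(\beta)}$. The lower bound follows from (B.1), using $1-e^{-x}\ge\min(1,x)/2$ and letting $\lambda\downarrow\lambda^*$. The upper bound follows from Theorem 2.1 on letting $\lambda\uparrow\lambda^*$. $\square$

The proof of Theorem 2.4 uses a converse to the last statement of Lemma A.1.

**Lemma B.2.** *For IID noise with $\lambda^*>0$, the function $M$ has $0$ as its unique minimiser. If also $\Pr(0<|Z_1|<1)>0$, then (2) holds.*

**Proof.** Take $0<\lambda<\lambda^*$. For $|x|\le1$ we have $e^{-\lambda x}\ge1-\lambda x+\frac12\lambda^2e^{-\lambda}x^2$. Hence
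$$m(\theta)\ge\tfrac12\lambda e^{-\lambda}\,\mathrm E\{X_1(\theta)^2\}\ge0.$$
Thus $M(0)=\min M<1$, and so $\Pr(|Z_1|<1)>0$.

Suppose $m(\theta)=0$ for some $\theta\ne0$. Then $X_1(\theta)=0$ almost surely, which forces $Z_1=\theta/2$ on the event $\{|Z_1|<1\}$. This gives $m(\theta/2)<0$, a contradiction.

By Fatou's lemma, $\liminf_{\theta\to0}\mathrm E\{X_1(\theta)^2\}/\theta^2\ge4\mathrm E(Z_1^2;|Z_1|<1)$. This is positive under the extra hypothesis. The function $m$ is continuous, is positive away from $0$, and tends to $1-M(0)>0$ at infinity. So (2) follows. $\square$

**Proof of Theorem 2.4.** The set $\mathcal M$ of minimisers of $M$ is compact. For every $v\in\mathcal M$, the noise $Z_t-v$ has exponent $\lambda^*=0$. Otherwise Lemma B.2 would give $\mathcal M=\{v\}=\{0\}$, and then (2).

Let $\beta\le b\log n$ and $x=4b\log n$. Apply Lemma B.1 to $Z_t-v$ with $\lambda=\alpha/(8b)$. This gives $\theta_v$, a constant $C_v$ and a length at most $C_vx$, such that an interval $J$ of that length satisfies
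$$S_J(\theta_v)-S_J(v)\le-x \tag{B.2}$$
with probability at least $n^{-\alpha/2}$. The loss has Lipschitz constant $2$. So (B.2) implies $S_J(\theta_v)-S_J(h)<-2\beta$ whenever $|h-v|<1/(4C_v)$. Cover $\mathcal M$ by finitely many of these neighbourhoods.

With probability tending to one, two things hold. First, by a union bound, every interval of length at least $n^\alpha/3$ contains an interval satisfying (B.2) for each of the finitely many $v$. Second, by Lemma A.1, $D_I^2\le3C_0|I|\log n$ for all $I\subset(0,n]$.

Suppose both hold and $\hat k\le n^{1-\alpha}$. Then some piece $I$ has length at least $n^\alpha/3$. Neither (A.2) nor (A.7) uses (2), and together they give $m(h_I)\le(2\beta+8D_I)/|I|=o(1)$. So for large $n$, $h_I$ lies in one of the chosen neighbourhoods. Setting $\hat f=f^0+\theta_v$ on the corresponding interval $J\subset I$ lowers $Q$, a contradiction. $\square$

## Appendix C: Proofs from Section 3

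**Proof of Proposition 3.1.** Let $\lambda=1/(2s^2)$. The function $u=f_Ze^{\lambda\gamma}$ is integrable, symmetric and non-increasing on $[0,\infty)$. So its integral over an interval of given length is largest when the interval is centred at $0$. The function $e^{-\lambda\gamma}$ is a constant plus a positive mixture of indicators of centred intervals. Therefore
$$\mathrm E\,e^{-\lambda X_1(\theta)}=\int u(z)e^{-\lambda\gamma(z-\theta)}\,dz\le\int u(z)e^{-\lambda\gamma(z)}\,dz=1 .$$
Thus $C^*\le s^2$, and (2) holds by Lemma B.2.

For the lower bound, put $a=\Pr(|Z_1|<1)-2f_Z(1)$ and $v=\mathrm E(Z_1^2;|Z_1|<1)$. We have $M'(\theta)=-2\int_{\theta-1}^{\theta+1}(z-\theta)f_Z(z)\,dz$, so $m(\theta)=a\theta^2+o(\theta^2)$. By dominated convergence, $\mathrm E\{X_1(\theta)^2\}=4v\theta^2+o(\theta^2)$. Hence, for any $\lambda>0$,
$$\mathrm E\,e^{-\lambda X_1(\theta)}=1+\lambda(2\lambda v-a)\theta^2+o(\theta^2),$$
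which gives $\lambda^*\le a/(2v)$. For Gaussian noise we may take $s=\sigma$, and integration by parts gives $v=\sigma^2a$. $\square$

**Proof of Theorem 3.2.** Let $\tilde f$ be the preliminary fit, with $\tilde k$ jumps, and put $h=\tilde f-f^0$. With $L=3C_0\log n$, the event $\Omega$ has probability tending to one. On it, (2) and (A.2) give $S_I(\theta)\ge ce_I(\theta)/2-32L/c$.

Sum this over the at most $k+\tilde k+1$ pieces, and use $Q(\tilde f)\le Q(f^0)$. For large $n$ we get
$$\frac c2\sum_{t=1}^n\gamma(h_t)\le(k-\tilde k)\log^2n+\frac{32L}c(k+\tilde k+1)\le(2k+1)\log^2n .$$
By the Cauchy–Schwarz inequality, $n^{-1}\sum_t\rho(h_t)=o(1/\log n)$.

Fix $\lambda$. The function $z\mapsto\exp[-\lambda\{\gamma(z-\theta)-\gamma(z)\}]$ has total variation at most $4\lambda e^\lambda$. It changes by at most $4\lambda e^\lambda\rho(h_t)$ when $z$ is shifted by $h_t$. Since $R_t=Z_t-h_t$,
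$$\Big|\hat\varphi(\lambda)-\sup_\theta\mathrm E\,e^{-\lambda X_1(\theta)}\Big|\le\frac{4\lambda e^\lambda}n\Big\{\sum_{t=1}^n\rho(h_t)+D_{(0,n]}\Big\}=o_p(1/\log n).$$
The supremum equals $1$ for $\lambda<\lambda^*$ and exceeds $1$ for $\lambda>\lambda^*$. The function $\hat\varphi$ is convex, is at least $1$, and equals $1$ at zero, so it is non-decreasing. Hence $\hat\lambda\to\lambda^*$ in probability.

With probability tending to one, the estimated penalty therefore lies strictly between $\beta_-=(1+\eta/2)C^*\log n$ and $\beta_+=(1+2\eta)C^*\log n$. Also with probability tending to one, the conclusion of Theorem 2.1 holds for all minimisers at $\beta_-$ and at $\beta_+$. By monotonicity, any minimiser at an intermediate penalty then has exactly $k$ jumps. It is a best fit with $k$ jumps, so it is also a minimiser at $\beta_-$ and satisfies the same location bounds. $\square$
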